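# A short proof of strong consistency for the recursive kernel estimator of stable moving average random fields

Claude

*Autonomous unpublished manuscript*

**Abstract**

Karcher and Spodarev estimate the kernel of an α-stable moving average random field, $1<\alpha\le 2$, by a recursion based on the covariation function. Their kernel is a symmetric step function on a fixed finite grid of cubes. We give a short proof of their strong consistency theorem in every dimension, replacing the perturbation of roots by the observation that two errors of equal sign cannot cancel. Under their conditions on the cut-off, the proof also shows that the kernel is estimated, up to the unavoidable global sign, at the almost sure rate of the covariation estimator.

*Keywords:* Strong consistency, stable random field, moving average, covariation, rate of convergence
*2010 MSC:* 62H12, 60G52, 60G60

## 1. Introduction

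Fix $1<\alpha\le 2$ and an α-stable random measure $M$ on $\mathbb R^d$ with Lebesgue control measure. A kernel $f\in L^\alpha(\mathbb R^d)$ generates the moving average

$$X(t)=\int_{\mathbb R^d}f(t-x)\,M(dx),\qquad t\in\mathbb R^d. \tag{1}$$

We abbreviate the signed power $a^{\langle\alpha-1\rangle}=|a|^{\alpha-1}\operatorname{sign}(a)$ to $a^*$. The map $a\mapsto a^*$ is odd, continuous and increasing, and $aa^*=|a|^\alpha$. For a symmetric kernel, $f(-x)=f(x)$, the covariation function of $X$ is

$$\kappa(h)=\int_{\mathbb R^d}f(h-x)f(x)^*\,dx, \tag{2}$$

see Samorodnitsky and Taqqu (1994, Chapters 2.7 and 3.5). Since $f$ and $-f$ give the same $\kappa$, the kernel can be recovered from (2) at best up to sign.

For $\alpha=2$, the right hand side of (2) is an autoconvolution. Its stable inversion for finite sequences is treated by Walk and Jung (2013) through the factorization of a difference of squares, which is not available for $\alpha<2$. Karcher and Spodarev, cited below as KS, introduced a recursive estimator of step kernels for all $\alpha\in(1,2]$. Their Theorem 1 asserts its strong consistency, and theirs is the only earlier proof known to us. Kampf et al. (2017) point out that each error of this recursion enters all later steps, and develop a periodogram estimator for a different class of kernels.

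KS regard each new entry as the root of a function with estimated coefficients, and use the convergence of this root with the coefficients. We instead subtract the true equation from the estimated one and use

$$(a-b)(a^*-b^*)\ge 0,\qquad a,b\in\mathbb R. \tag{3}$$

One computation then covers all steps of the recursion in all dimensions. It also yields a rate of convergence, which KS do not state.

The estimator and the treatment of the cut-off are due to KS. Our indexing is the usual leading term argument for a monomial order, cf. Cox et al. (2015, Chapter 2). Our use of (3) is a scalar form of the idea of Minty (1962) that both coordinates on a monotone graph are controlled by their sum. The proof invokes no result from these works.

## 2. Non-parametric estimation of the kernel function

Divide a cube $K$ centered at the origin into $n^d$ cubes $\Delta_i$, $i\in\{1,\dots,n\}^d$, with side length $s$ and centers $s(i-\frac{n+1}{2}\mathbf 1)$, where $\mathbf 1=(1,\dots,1)$. Let the symmetric kernel $f$ equal $f_i$ on $\Delta_i$ and vanish outside $K$. Boundaries of cubes are ignored. Since $f_i=f_{(n+1)\mathbf 1-i}$, it suffices to estimate the entries indexed by

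$$I=\{i\in\{1,\dots,n\}^d:\ i_1\le\lceil n/2\rceil\}.$$

For $k\in\mathbb Z^d$, put $t_k=s(k-(n+1)\mathbf 1)$. The reflection $x\mapsto t_k-x$ maps $\Delta_j$ onto $\Delta_{k-j}$, or out of $K$ if there is no such cube. Hence (2) gives

$$\kappa_k:=s^{-d}\kappa(t_k)=\sum_{i+j=k}f_if_j^*.$$

Let $\prec$ be the lexicographic order on $\mathbb Z^d$. It is translation invariant, and $I$ is an initial segment of $\{1,\dots,n\}^d$. Let $q\in I$ be the first index with $f_q\ne0$. If $f=0$, put $q=\infty$, which follows every index. For $r\in I$, we have

$$\kappa_{2r}=|f_r|^\alpha\qquad\text{if } r\preceq q, \tag{4}$$

$$f_qf_r^*+f_q^*f_r=\kappa_{q+r}-S_{q,r}(f)\qquad\text{if } r\succ q, \tag{5}$$

where

$$S_{q,r}(f)=\sum_{\substack{i+j=q+r\\ i\prec r,\ j\prec r}}f_if_j^*.$$

Indeed, if $i+j=2r$ and $i\neq j$, then $i$ or $j$ precedes $r$, which gives (4). A non-zero term of $\kappa_{q+r}$ other than the two on the left of (5) has $i\succ q$ and $j\succ q$. Since $i+j=q+r$, this is equivalent to $j\prec r$ and $i\prec r$, which gives (5).

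### 2.1. Recursive algorithm

Let $\hat\kappa$ be an estimator of $\kappa$ from a sample of size $l$, put $\hat\kappa_k=s^{-d}\hat\kappa(t_k)$, and let $\varepsilon_l>0$ be a cut-off. The algorithm of KS is the empirical form of (4) and (5).

**Step 1.** Let $\hat q$ be the first $r\in I$ with $|\hat\kappa_{2r}|\ge\varepsilon_l$. Put

$$\hat f_r=0\quad\text{for } r\prec\hat q,\qquad \hat f_{\hat q}=\pm|\hat\kappa_{2\hat q}|^{1/\alpha}. \tag{6}$$

If there is no such index, put $\hat q=\infty$ and $\hat f=0$.

**Step 2.** For $r\in I$ with $r\succ\hat q$, taken in increasing order, define $\hat f_r$ by

$$\hat f_{\hat q}\hat f_r^*+\hat f_{\hat q}^*\hat f_r=\hat\kappa_{\hat q+r}-S_{\hat q,r}(\hat f). \tag{7}$$

The right hand side involves only earlier entries. As $\hat f_{\hat q}\ne0$, the left hand side is a strictly monotone bijection of $\mathbb R$ in the variable $\hat f_r$. Thus $\hat f$ is well defined. Equation (7) is invariant under $\hat f\mapsto-\hat f$, so the two signs in (6) produce opposite estimates.

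**Remark 1.** KS write the algorithm out for $d=2$ and unit squares. Their formulas (6)–(8) are Step 1. Their equations (10), (11) and (12) are Step 2 for $r$ in the first row, at the start of a later row, and elsewhere, respectively. Their lags $h_r$ correspond to $t_{2r}$ and $t_{q+r}$. Two details need comment.

(a) KS assume that the search in Step 1 succeeds within the first row. We let it continue otherwise, so that kernels with a vanishing first row are covered too.

(b) The limits of the last two sums in their equation (12) are misprinted. We follow the identity displayed just before it, from which it is derived and which agrees with (5). For example, take $\alpha=2$, $n=5$, all $f_i=1$, exact data and the positive sign. The identity gives $2\hat f_{(2,2)}=4-2$, whereas the printed limits give $2\hat f_{(2,2)}=4$.

### 2.2. Consistency of the estimator

**Theorem 1.** *Let $1<\alpha\le2$ and $d,n\in\mathbb N$, and let $f$ be a symmetric step kernel as above. Let $g:\mathbb N\to\mathbb R_+$, and suppose that $\varepsilon_l\to0$, $g(l)/\varepsilon_l\to0$ and*

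$$\hat\kappa_k-\kappa_k=O(g(l))\quad\text{a.s.} \tag{8}$$

*as $l\to\infty$, for each of the finitely many $\kappa_k$ occurring in (4) and (5). Choose in (6) the sign of $f_q$, or either sign if $f=0$. Then almost surely, for all $r\in I$,*

$$\hat f_r-f_r=O(g(l))\qquad\text{and}\qquad\hat f_r^*-f_r^*=O(g(l)). \tag{9}$$

*In particular, $\hat f$ is strongly consistent for $f$. With the opposite sign, it is strongly consistent for $-f$.*

*Proof.* Fix an outcome for which (8) holds, and note that $g(l)\to0$. For $r\preceq q$, (4) and (8) give $\hat\kappa_{2r}=|f_r|^\alpha+o(\varepsilon_l)$. For large $l$, the inequality $|\hat\kappa_{2r}|\ge\varepsilon_l$ therefore holds exactly when $f_r\ne0$, so $\hat q=q$. This proves (9) for $r\prec q$, where both errors eventually vanish. It also proves (9) for $r=q$, because $x^{1/\alpha}$ and $x^{(\alpha-1)/\alpha}$ are differentiable at $\kappa_{2q}>0$.

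Now let $r\succ q$ and assume (9) for all earlier indices. Subtracting (5) from (7) gives

$$
\begin{aligned}
\hat f_q(\hat f_r^*-f_r^*)+\hat f_q^*(\hat f_r-f_r)
={}&(\hat\kappa_{q+r}-\kappa_{q+r})-\big(S_{q,r}(\hat f)-S_{q,r}(f)\big)\\
&-(\hat f_q-f_q)f_r^*-(\hat f_q^*-f_q^*)f_r .
\end{aligned}
\tag{10}
$$

The right hand side is $O(g(l))$ by (8) and the induction hypothesis, since $S_{q,r}$ is a polynomial in the earlier entries and their signed powers. By (3), the product of the two terms on the left is

$$|\hat f_q|^\alpha(\hat f_r-f_r)(\hat f_r^*-f_r^*)\ge0.$$

These terms cannot cancel, so each of them is $O(g(l))$. Dividing by $\hat f_q$ and $\hat f_q^*$, which have non-zero limits, gives (9). □

**Remark 2.** (a) The first paragraph of the proof is in substance the cut-off argument of KS. The second replaces their appeal to the convergence of roots of monotone functions. That fact is standard, cf. van der Vaart (1998, Lemma 5.10) for a version in probability, but it needs an argument of its own and gives no rate. The distinction between three kinds of estimation equations and the reduction to $d=2$ also disappear.

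(b) The proof of KS requires a choice of sign as well. If the sign in (6) is chosen arbitrarily, even depending on $l$ and the data, Theorem 1 gives

$$\min_{\sigma=\pm1}\ \max_{r\in I}|\hat f_r-\sigma f_r|=O(g(l))\quad\text{a.s.}$$

(c) The rate is preserved because the induction carries both errors in (9). If $\alpha<2$ and $f_i=0$, the bound $\hat f_i=O(g(l))$ alone would only give $\hat f_i^*=O(g(l)^{\alpha-1})$ for use in later steps. For $f\neq0$, no better rate for the whole kernel follows from (8): if $g(l)>0$ and $\hat\kappa_{2q}=\kappa_{2q}+g(l)$, then $\hat f_q-f_q$ has exact order $g(l)$.

## 3. Practical issues and open problems

In practice, (7) is solved numerically. Theorem 1 remains true if each equation is solved up to a residual of order $O(g(l))$, since the residual merely adds to the right hand side of (10).

The cut-off affects the estimate only through $\hat q$. For $f\neq0$, every positive $\varepsilon_l\le|\hat\kappa_{2q}|$ that exceeds $|\hat\kappa_{2r}|$ for all $r\prec q$ gives $\hat q=q$, and hence the same estimate. We do not address how to find such a value from a finite sample.

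Finally, Theorem 1 concerns a fixed kernel on a fixed grid. In that setting, the propagation of errors noted by Kampf et al. (2017) affects the constants in (9) but not the rate. These constants depend on $f$, $\alpha$, the grid and the outcome, and they may be large, because every step divides by $\hat f_q$ and $\hat f_q^*$. It remains to determine how fast the grid may be refined as $l\to\infty$ without losing consistency.

## References

Cox, D.A., Little, J., O'Shea, D., 2015. Ideals, Varieties, and Algorithms, 4th ed. Springer, Cham.

Kampf, J., Shevchenko, G., Spodarev, E., 2017. Nonparametric estimation of the kernel function of symmetric stable moving average random functions. arXiv:1706.06289.

Karcher, W., Spodarev, E. Kernel function estimation for stable moving average random fields. Manuscript, Institute of Stochastics, Ulm University.

Minty, G.J., 1962. Monotone (nonlinear) operators in Hilbert space. Duke Math. J. 29, 341–346.

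Samorodnitsky, G., Taqqu, M.S., 1994. Stable Non-Gaussian Random Processes. Chapman & Hall, Boca Raton.

van der Vaart, A.W., 1998. Asymptotic Statistics. Cambridge University Press, Cambridge.

Walk, P., Jung, P., 2013. Stable recovery from the magnitude of symmetrized Fourier measurements. arXiv:1310.5895.
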